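# Spectral bandits with adaptive availability: the minimax regret on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spectral bandit, the arms are the nodes of a graph and the mean reward varies little along the edges. We study this problem when only a *menu* of nodes is available in each round, chosen by an adversary who knows the rewards and watches the learner. We determine the minimax regret for every weighted graph, every family of menus, and every $p$-energy with $1\le p<\infty$, including the Laplacian penalty and total variation. Up to factors polylogarithmic in the number of nodes and the horizon $T$, it equals $\sqrt{d_\star T}$, where $d_\star$ is a new *capacity dimension*. The lower bound needs only i.i.d. menus, so adaptivity costs at most a polylogarithmic factor on any graph. The upper bound is attained by one algorithm that does not know the family of menus. After polynomial preprocessing, its time per round is nearly linear in the size of the menu.

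## 1 Introduction

A function on a graph is *smooth* if its differences along the edges are small in aggregate. Valko et al. (2014) and Kocák et al. (2020) used this assumption to study bandits with far more arms than rounds. They introduced an effective dimension $d$, computed from the spectrum of the Laplacian, and proved regret bounds of order $d\sqrt T$ and $\sqrt{dT}$. Their lower bound of order $\sqrt{dT}$ is for a disjoint union of cliques.

Their motivating applications are recommendation and advertising, where the learner can rarely choose among all nodes. Only some users are online, items go out of stock, and an earlier stage of the system passes on a shortlist. These menus also react to what the learner has done.

Such menus expose three gaps in the theory. First, the algorithm with regret $\sqrt{dT}$ eliminates arms permanently and needs a fixed menu. The two algorithms that tolerate changing menus guarantee $d\sqrt T$, and in general linear bandits adaptive menus do cost a polynomial factor (Jin, 2026). Second, on every bounded-degree graph with at least $T$ nodes, $d$ is of order $T$ up to a logarithm, so even $\sqrt{dT}$ says nothing. Third, the spectral method is tied to a quadratic penalty. It does not cover total variation, the usual model for rewards that change abruptly between communities.

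We close all three gaps. For every graph on $N$ nodes, every $p$-energy, and every family of menus, we prove that the minimax regret satisfies

$$
\Omega\!\left(\frac{\sqrt{d_\star T}}{\log^2(NT)}\right)\;\le\;R_T^\star\;\le\;O\!\left(\sqrt{d_\star T}\,\log^7(NT)\right).
$$

The lower bound (Theorem 4) holds for i.i.d. menus, and the upper bound (Theorem 7) holds for adaptive ones.

For the Laplacian penalty with a constant smoothness bound, $d_\star=\widetilde O(d)$. We therefore obtain $\widetilde O(\sqrt{dT})$ against adaptive menus. The truth can be much smaller. On a bounded-degree expander with menus of $K$ nodes, it is $\widetilde\Theta(K^{1/4}T^{3/4})$, while $\sqrt{dT}$ is nearly linear in $T$.

Our main tool is a random tree that replaces the eigenbasis (Theorem 6). Smooth functions are sparse on this tree. Conversely, many of the nodes that the tree separates cheaply can also be separated cheaply in the graph. The first property gives an algorithm. The second turns any difficulty that the algorithm meets into a lower bound.

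## 2 Setting

Let $\mathcal G$ be an undirected graph on a set $\mathcal V$ of $N\ge2$ nodes, with edge weights $w_e\ge0$. For an edge $e=\{u,v\}$, write $\nabla_ef=|f(u)-f(v)|$. Fix $p\in[1,\infty)$ and $C>0$. The *energy* of $f$ is

$$
\mathcal E(f)=\sum_e w_e(\nabla_ef)^p .
$$

A function $f:\mathcal V\to[-1,1]$ is *admissible* if $\mathcal E(f)\le C^p$. For $p=1$, the energy is the total variation. For $p=2$, it is $f^{\mathsf T}\mathcal Lf$, where $\mathcal L$ is the Laplacian. In that case our class contains the class of Kocák et al. (2020), who bound $f^{\mathsf T}(\mathcal L+\lambda I)f$.

Let $\mathcal A$ be any family of nonempty subsets of $\mathcal V$, called *menus*. An admissible $f$ is fixed before the game, which lasts $T\ge2$ rounds. In round $t$, the adversary shows a menu $A_t\in\mathcal A$. This choice may depend on $f$ and on the whole past, including the learner's earlier random draws. The learner picks $a_t\in A_t$ and observes

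$$
r_t=f(a_t)+\eta_t .
$$

Given the past and $a_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. The regret is

$$
R_T=\sum_{t=1}^T\Big(\max_{a\in A_t}f(a)-f(a_t)\Big).
$$

The minimax regret $R_T^\star$ is the smallest worst-case value of $\mathbb E R_T$ that a learner can guarantee. The original spectral bandit is the case $p=2$, $\mathcal A=\{\mathcal V\}$.

Throughout, $L=\lceil4\log_2(NT)\rceil$. Outside the two examples of Section 4.2, hidden constants are absolute. In particular, they do not depend on $p$ or on the weights.

## 3 Related work

For a fixed action set, kernel bandits have regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain (Valko et al., 2013; Camilleri et al., 2021). Ma and Scarlett (2026) proved a nearly matching lower bound for all non-constant continuous kernels on compact Euclidean domains. For $p=2$ and $\mathcal A=\{\mathcal V\}$, our result is a graph counterpart of theirs. Our contribution concerns changing menus.

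For changing menus, the square-root bounds of Auer (2002), Chu et al. (2011), and Valko et al. (2013) need an oblivious adversary. The analysis of Abbasi-Yadkori et al. (2011) allows an adaptive one, but is linear in the dimension. Foster and Rakhlin (2020), building on Abe and Long (1999), also allow adaptive menus. They obtain the dimension-free bound $O(K^{1/2}T^{3/4})$ for menus of size $K$.

Jin (2026) showed that the minimax regret with adaptive menus in dimension $D$ is $\widetilde\Theta(K^{1/4}\sqrt{DT})$ when $2\le K\le D$ and $T\ge D^2$. This is a worst case over features, whereas we fix the graph and the family of menus. Changing availability has also been studied for unrelated arms (Kleinberg et al., 2010) and for Lipschitz rewards (Slivkins, 2014).

We use several known techniques:

- Clustering by exponential shifts is due to Miller et al. (2013, 2015).
- Räcke (2008) showed how to turn trees that respect distances into trees that respect capacities. Englert and Räcke (2009) extended this to $p$-norms.
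- Arranging a graph along a line is standard in online prediction (Herbster et al., 2008; Cesa-Bianchi et al., 2013) and was used for bandits by Herbster et al. (2021). Herbster and Lever (2009) used $p$-energies for prediction.
- Our accuracy levels follow Auer (2002), and our exploration rates follow the inverse-gap idea of Abe and Long (1999).
- Our lower bound shares one budget among many small problems, as do Abe and Long. It builds disjoint bumps from an embedding, as do Lee et al. (2014).

**Other objectives.** Kocák and Garivier (2020) and Thaker et al. (2022) study best-arm identification under Laplacian smoothness with a fixed menu. The latter work expresses its bounds through effective resistances.

## 4 Spectral bandits with menus

In this section, we define the capacity dimension, compare it with the effective dimension, and prove the lower bound.

### 4.1 Capacity dimension

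The *capacity* between a node $v$ and a set $U\not\ni v$ is

$$
\operatorname{cap}(v,U)=\min\{\mathcal E(\psi):\ \psi(v)=1,\ \psi=0\text{ on }U\}.
$$

By truncation, a minimizer can be taken with values in $[0,1]$. The capacity is the minimum cut for $p=1$ and the effective conductance for $p=2$.

**Definition 1.** A *configuration* consists of

- menus $A^1,\dots,A^n\in\mathcal A$, not necessarily distinct,
- disjoint sets of *targets* $S_i\subset A^i$, all of the same size $k\ge1$, and
- *anchors* $y_i\in A^i\setminus S_i$.

Let $S=\bigcup_iS_i$. The *price* and the *height* of the configuration are

$$
c=\max_i\max_{v\in S_i}\operatorname{cap}\big(v,\,(S\cup\{y_i\})\setminus\{v\}\big),
\qquad h=\frac{C}{(nc)^{1/p}} .
$$

**Definition 2.** The *capacity dimension* is

$$
d_\star=\max_{\text{configurations}}\ \min\{T,\ nk,\ Th^2\}.
$$

If all menus are singletons, then $d_\star=0$.

Roughly, the energy budget suffices to raise one target in each of the $n$ menus by $h$. Finding the raised targets takes about $nk/h^2$ rounds. Thus $d_\star$ is the largest number of targets that can keep the learner searching for the entire game.

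### 4.2 The effective dimension vs. the capacity dimension

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathcal L$. Let $d\ge 1$ be the effective dimension of Kocák et al. (2020, Definition 1), with regularization $\lambda\in(0,1]$. We need only the following immediate consequence of that definition:

$$
d\log(1+T/\lambda)\ \ge\ \sum_i\log\Big(1+\frac{t_i}{\lambda_i+\lambda}\Big)
\quad\text{whenever } t_i\ge0,\ \sum_it_i=T. \tag{1}
$$

**Lemma 3.** For $p=2$ and every family of menus, $d_\star\le(2+4C^2)\,d\log(1+T/\lambda)$.

*Proof.* We may assume $d_\star\ge1$. Let $m=\lceil d_\star\rceil\le T$. An optimal configuration has at least $m$ targets and price $c\le C^2T/d_\star\le2C^2T/m$.

The Schur complement of $\mathcal L$ onto the targets is a Laplacian with diagonal entries at most $c$. Its eigenvalues are therefore at most $2c$. The harmonic extensions of functions on the targets thus form a space of dimension at least $m$ on which the Rayleigh quotient is at most $2c$. Hence $\lambda_m\le4C^2T/m$.

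Take $t_i=T/m$ for $i\le m$ in (1). Each of these $m$ terms is at least $\log(1+1/(1+4C^2))\ge1/(2+4C^2)$. ∎

For two examples, let $C=1$ and let $\mathcal A$ consist of all sets of $K\ge2$ nodes.

**Expanders.** Take unit weights, bounded degrees, $\lambda_2$ bounded away from zero, $1\le p\le2$, and $K\le T\le N/2$. Indicator functions show that every price is at most the maximum degree. Every price is also at least $\lambda_2/2$, since the capacity for $p\le2$ is at least the effective conductance. Therefore

$$
d_\star\asymp\max_n\min\{nK,\,Tn^{-2/p}\},
\qquad R_T^\star=\widetilde\Theta\Big(K^{\frac1{p+2}}\,T^{\frac{p+1}{p+2}}\Big).
$$

In contrast, taking $t_i=1$ for $i\le T$ in (1) gives $d=\Omega(T/\log(1+T/\lambda))$.

**Paths.** Take a path with $N\ge4T$ nodes and weights $N^{p-1}$, and let $K\le T^{p/(3p-2)}$. A configuration with $m$ targets has price at least $(m/2)^{p-1}$, and equal spacing attains this up to a factor $O(1)^p$. The best height for $m\ge K$ is thus of order $K^{1/p}/m$, which gives

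$$
R_T^\star=\widetilde\Theta\big(K^{1/(3p)}\,T^{2/3}\big).
$$

### 4.3 Lower bound

**Theorem 4.** For every $\mathcal G,p,C,T,\mathcal A$, there is a distribution on $\mathcal A$ with the following property. If the menus are drawn i.i.d. from it and the noise is standard Gaussian, then for every learner some admissible $f$ gives

$$
\mathbb ER_T\ \ge\ \frac{\sqrt{d_\star T}}{4096\,L^2}.
$$

*Proof.* Take an optimal configuration, with $m=nk$ targets, price $c$, and height $h$. A bump placed in one menu may be visible in many others, where the learner could reuse it. We first pass to a configuration in which this is rare.

*Step 1: a metric.* For each target $v$, let $\psi_v$ attain its capacity in Definition 1. Put $D(x,y)=\max_v|\psi_v(x)-\psi_v(y)|$. This pseudometric satisfies

$$
\sum_ew_eD(e)^p\le mc,
$$

where $D(e)$ is the distance between the endpoints of $e$. Each target is at distance at least $1$ from the other targets and from its own anchor.

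*Step 2: peeling.* Let $\rho=1/(4L)$. Let $2^{j_0}$ be the largest power of two not exceeding $\lceil k/2\rceil$, so that $2^{j_0}\ge k/4$. We remove targets in stages $j=\lfloor\log_2m\rfloor,\dots,j_0$.

- In a stage $j\ge1$, while some $A^i$ has $2^j$ remaining targets within distance $j\rho$ of it, we remove $2^j$ of them. They form a *block* with menu $A^i$.
- In stage $0$, if it occurs, each remaining target forms a block with its original menu.

At the end, at most half of each $S_i$ remains. There are at most $L$ stages, so some stage $j$ removes $m'\ge m/(2L)$ targets. We keep only that stage. Its blocks have size $k'=2^j$, and there are $n'=m'/k'\le4n$ of them.

*Step 3: bumps.* For each kept target $v$, choose a node $x_v$ in the menu of its block with $D(x_v,v)\le j\rho$, taking $x_v=v$ if $j=0$. Define

$$
\phi_v(x)=\big(1-D(x,x_v)/\rho\big)_+ .
$$

The support of $\phi_v$ lies within distance $(j+1)\rho\le1/4$ of $v$, so the supports are disjoint. Each $A^i$ meets fewer than $2k'$ of them. This holds because stage $j+1$ has ended, or because $m<2k'$ if $j$ is the first stage. The menu of $v$'s block also contains a node outside the support of $\phi_v$: another $x_{v'}$ if $k'\ge2$, and the anchor if $k'=1$.

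An edge touches at most two supports, so

$$
\sum_v\mathcal E(\phi_v)\le2mc/\rho^p\le4Lm'c/\rho^p.
$$

We *discard* $v$, replacing $\phi_v$ by zero, if $\mathcal E(\phi_v)>16Lc/\rho^p$ or if its support meets the menus of more than eight blocks. By Markov's inequality, each rule discards at most a quarter of the targets.

*Step 4: the prior.* Independently for each block, with probability $1/2$ set $\xi_v=0$ for all of its targets. Otherwise, pick one target uniformly, give it a uniform sign $\xi_v=\pm1$, and set the others to zero. Let

$$
f=\Delta\sum_v\xi_v\phi_v,\qquad \Delta=\frac{\sqrt{d_\star/T}}{256L^2}.
$$

Then $|f|\le1$. Since $\sqrt{d_\star/T}\le h$,

$$
\mathcal E(f)\le2^{p-1}\Delta^p\,n'\cdot16Lc\,(4L)^p\le(256L^2\Delta)^p\,nc\le C^p .
$$

So $f$ is always admissible. In each round, we show the menu of an independent uniform block.

*Step 5: the best node.* Condition on the block shown and on the set $\{v:\xi_v\neq0\}$. Every $f(x)$ then has mean zero, so the expected maximum over the menu is nonnegative.

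With probability at least $1/4$, the block contains an undiscarded $v$ with $\xi_v\ne0$. In that case, take a node $y$ of the menu outside the support of $\phi_v$. The value $f(x_v)=\pm\Delta$ is independent of $f(y)$, so

$$
\mathbb E\max\{f(x_v),f(y)\}=\tfrac12\mathbb E|f(x_v)-f(y)|\ge\Delta/2.
$$

Hence $\mathbb E\max_{A_t}f\ge\Delta/8$.

*Step 6: the learner.* Let $\bar\xi_v$ be the posterior mean of $\xi_v$ before round $t$, and let $N_v$ be the total number of pulls in the support of $\phi_v$. Let $\mathbb Q_\pm$ be the laws of the history given $\xi_v=\pm1$. Let $\mathbb Q_0$ be its law given that $v$'s block is zero, an event of probability $1/2$. By convexity and the chain rule for relative entropy,

$$
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_\pm)\le\tfrac{\Delta^2}{2}\,\mathbb E[N_v\mid\text{the block is zero}]\le\Delta^2\,\mathbb EN_v .
$$

Pinsker's inequality now gives

$$
\mathbb E|\bar\xi_v|=\frac{\|\mathbb Q_+-\mathbb Q_-\|_1}{4k'}\le\frac{\Delta}{2k'}\sqrt{2\,\mathbb EN_v}.
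$$

The menu $A_t$ is independent of $f$ and of the past. It meets a given undiscarded support with probability at most $8/n'$. Since $\sum_vN_v\le T$,

$$
\mathbb Ef(a_t)\le\frac{8\Delta}{n'}\sum_v\mathbb E|\bar\xi_v|\le4\Delta^2\sqrt{2T/m'}\le\frac{\Delta}{16}.
$$

The last step uses $d_\star\le m\le2Lm'$. The expected regret under the prior is therefore at least $T\Delta/16$. ∎

## 5 Algorithm

We first normalize the graph. Give every pair $e$ of nodes the new weight $w_e/(2C^p)+2^{-p}N^{-2}$, and replace $C$ by $1$. Admissible functions remain admissible. Heights at most double, so $d_\star$ grows by a factor of at most four. In Sections 5 and 6 we may therefore assume that

$$
C=1,\qquad \mathcal G\text{ is complete},\qquad w_e\ge2^{-p}N^{-2}. \tag{2}
$$

### 5.1 Priced trees

**Definition 5.** A *priced tree* is a sequence of nested partitions of $\mathcal V$, from the finest at level $0$ to $\{\mathcal V\}$ at level $L$. The parts are called *clusters*. Clusters at different levels are regarded as distinct, so they form a rooted tree. Each cluster $P$ has a price $c_P\ge0$, and the root has price zero.

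For $c\ge0$, let $P_c(v)$ be the lowest cluster that contains $v$ and has price at most $c$. The nodes that share the same $P_c(v)$ form a *cell at price $c$*.

**Theorem 6.** Assume (2), and let $\kappa=2^{13}L^4$ and $\chi=2L^2$. One can sample, in polynomial time, a priced tree with the following properties.

**(a)** For every admissible $f$, there are coefficients $g_P$, depending on the tree, such that
$$
\Big|f(v)-\sum_{P\ni v}g_P\Big|\le\frac1T\quad\text{for all }v,
\qquad\mathbb E\sum_Pc_P|g_P|^p\le\kappa^p .
$$

**(b)** For every outcome and every $c$, any set with at most one node in each cell at price $c$ can be colored with $\chi$ colors so that $\operatorname{cap}(v,U\setminus\{v\})\le c$ for every color class $U$ and every $v\in U$.

**(c)** If $\operatorname{cap}(u,\{v\})>c$ for all distinct $u,v$ in a set $B$, then with probability at least $1/2$ the set $B$ lies in a single cell at price $c$.

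### 5.2 TreeEliminator

The algorithm draws $L$ independent priced trees. It then runs in phases $m=1,2,4,\dots$, where $m$ is its current guess of $d_\star$. In phase $m$, put

$$
\Delta=\sqrt{m/T},\qquad c_0=\frac1{m\Delta^p},\qquad s=\log_2m .
$$

Let $\varepsilon_\star$ be the smallest integer power of two that is at least $8L\kappa\Delta$. If $\varepsilon_\star>1$, the algorithm plays arbitrarily until the end. Otherwise $m\le T$ and $s<L$, and the algorithm uses the following structures for each tree.

**An order.** For $0\le i\le s$, call the cells at price $2^ic_0$ the *$i$-cells*, and write $P_i(v)$ for $P_{2^ic_0}(v)$. Number the clusters in depth-first preorder. Sort the nodes lexicographically by the numbers of $P_0(v),\dots,P_s(v)$. Since $P_i(v)$ determines $P_0(v),\dots,P_{i-1}(v)$, every $i$-cell is consecutive in this order.

**Segments.** Halve each $0$-cell recursively along the order, down to single nodes. The resulting sets, called *segments*, form a binary forest whose roots are the $0$-cells. The *rank* of a segment is the least $i\le s$ for which it meets two $i$-cells, or $\infty$ if there is none. Ranks are at least $1$.

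**Estimators.** There is one estimator for each accuracy $\varepsilon\in\{1,\frac12,\dots,\varepsilon_\star\}$. It keeps, for every segment, a bucket that holds up to $b=8L/\varepsilon^2$ rewards.

- The *open segment* $O(a)$ is the largest segment containing $a$ whose bucket is not full. When the estimator pulls $a$, it stores the reward there. If there is no such segment, it drops the reward.
- The estimate $\widehat f(a)$ is the average reward in the smallest full segment containing $a$, or zero if there is none.
- The *type* of $a$ is $0$ if $O(a)$ is a root, and $\infty$ if $O(a)$ does not exist. Otherwise it is the rank of the parent of $O(a)$.

The algorithm *marks* some cells. A node of finite type $i$ is *urgent* if its $i$-cell is marked.

To *explore* a set $B$, an estimator pulls an urgent node of $B$ if there is one. Otherwise it draws $i$ uniformly from $\{0,\dots,s\}$. It then draws uniformly one of the distinct open segments of the type-$i$ nodes of $B$, and pulls a node of $B$ in that segment. If $B$ has no node of type $i$, it pulls any node of $B$.

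> **Algorithm 1** TreeEliminator, round $t$
>
> 1. Choose a tree in which $A_t$ lies in a single $0$-cell. If there is none, choose the first tree and mark all of its $0$-cells that meet $A_t$. The remaining steps use the chosen tree.
> 2. For $i=1,\dots,s$: while $A_t$ meets at least $\chi2^{i+1}$ unmarked $i$-cells, mark a *batch* of exactly $\chi2^{i+1}$ of them.
> 3. If, for some $i\ge0$, at least $2\chi^2m$ of the $i$-cells are marked, double $m$, erase all marks and buckets, and restart the round.
> 4. Set $B\leftarrow A_t$. For $\varepsilon=1,\frac12,\dots,\varepsilon_\star$, visit the estimator of accuracy $\varepsilon$:
>    - with probability $\varepsilon_\star/\varepsilon$, let it explore $B$ and end the round;
>    - otherwise, set $B\leftarrow\{a\in B:\widehat f(a)\ge\max_B\widehat f-2\varepsilon\}$.

**Theorem 7.** TreeEliminator takes only $\mathcal G,p,C,T$ as input. For every family $\mathcal A$, every admissible $f$, and every adaptive adversary,

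$$
\mathbb ER_T=O\big(L^7\sqrt{d_\star T}\big).
$$

### 5.3 Scalability and computational complexity

The trees, and the orders and segments for all phases, are computed before the game with polynomially many real-arithmetic operations. A round visits at most $L$ estimators. Each of them inspects at most $L$ segments for every node of the menu. A round therefore takes $O(L^2|A_t|)$ operations. No eigendecomposition or matrix inversion is needed.

## 6 Analysis

We begin with a clustering lemma (Section 6.1) and use it to construct priced trees (Section 6.2). We then bound the number of phases (Section 6.3) and the errors of the estimators (Section 6.4). Section 6.5 combines these bounds.

### 6.1 Preliminaries

Let $D$ be a metric on $\mathcal V$, let $\delta>0$, and let $X_u$, $u\in\mathcal V$, be independent standard exponential variables. Define

$$
\pi(x)=\arg\max_u\big(\delta X_u-D(u,x)\big).
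$$

**Lemma 8** (Miller et al., 2013, 2015). We have $D(x,\pi(x))\le\delta\max_uX_u$. For any integer $l\ge1$, the probability that $\pi$ takes more than $l$ values on a given ball of radius $r$ is at most $(2r/\delta)^l$.

*Proof.* Call $\delta X_u-D(u,x)$ the score of $u$ at $x$. The first claim holds because $x$ has a nonnegative score at itself.

Let $x$ be the center of the ball. Every value of $\pi$ on the ball has a score at $x$ within $2r$ of the best one. Condition on the $(l+1)$-st largest score and on the set of the $l$ nodes that beat it. By memorylessness, their excesses over that score are independent, and each dominates an exponential variable of mean $\delta$. The event requires all of them to be at most $2r$. ∎

### 6.2 Construction of priced trees

*Proof of Theorem 6.* We first build a tree for given edge lengths, and then choose the lengths.

*Step 1: clustering.* Let $\mu$ be a probability vector on the edges with $\mu_e\ge N^{-2}$. Put $\ell_e=(\mu_e/w_e)^{1/p}$, and let $D$ be the shortest-path metric of $\ell$. By (2), its diameter is at most $2N^2$. Every admissible $f$ is $N^2$-Lipschitz for $D$, because $\nabla_ef\le w_e^{-1/p}\le N^2\ell_e$.

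Let $\rho_j=(32L)^{j-1}/(N^2T)$. For $0\le j<L$, draw independent maps $\pi_j$ as in Lemma 8 with $\delta=16\rho_j$. Condition on the event that

- all the exponential variables are at most $L$, and
- each $\pi_j$ takes at most $L$ values on every ball of radius $3\rho_j$.

This event fails with probability at most $NL(e^{-L}+(3/8)^L)\le1/4$, so rejection sampling is efficient. Let $\pi_L$ be a constant map. Since $\rho_L\ge2N^2$, we have $D(x,\pi_j(x))\le16L\rho_j$ for all $j\le L$.

Let $z_{-1}$ be the identity and $z_j=\pi_j\circ z_{j-1}$. The clusters of level $j$ are the fibers of $z_j$, and the common value of $z_j$ is the *center* of the cluster. Summing a geometric series gives $D(v,z_{j-1}(v))\le\rho_j$. Consequently,

$$
\text{a ball of radius }\rho_j\text{ meets at most }L\text{ clusters of level }j. \tag{3}
$$

For a cluster $P$ of level $j<L$, define

$$
c_P=\max_{v\in P}\mathcal E(\phi_{v,j}),\qquad\text{where }\phi_{v,j}(x)=\big(1-D(v,x)/\rho_j\big)_+ .
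$$

*Step 2: property (b).* The nodes $v$ of the given set have distinct clusters $P_c(v)$. At most one of these is the root, and that node gets its own color.

Consider the nodes whose $P_c(v)$ has a given level $j<L$. By (3), each has at most $L-1$ of the others within distance $\rho_j$. Color them greedily with $L$ new colors so that nodes this close get different colors. Then $\phi_{v,j}$ equals one at $v$, vanishes on the rest of $v$'s color class, and has energy at most $c$. We used at most $L^2+1\le\chi$ colors.

*Step 3: property (c).* Let $j\le L$ be the least level for which the $D$-diameter of $B$ is less than $2\rho_j$. For $i<j$, every $v\in B$ has some $y\in B$ with $D(v,y)\ge\rho_i$. The level-$i$ cluster of $v$ therefore has price at least $\operatorname{cap}(v,\{y\})>c$.

It thus suffices that $B$ lies in a single cluster of level $j$. This is certain if $j=L$. Otherwise, $z_{j-1}(B)$ lies in a fixed ball of radius $3\rho_j$. By Lemma 8, the conditional probability that $\pi_j$ is not constant on that ball is at most $(3/8)/(3/4)=1/2$.

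*Step 4: edge loads.* For a cluster $P$ with center $z$ whose parent has center $z'$, put $g_P=f(z)-f(z')$. For the root, let $g_P$ be the value of $f$ at its center. Then $\sum_{P\ni v}g_P=f(z_0(v))$, which is within $N^2\rho_1=1/T$ of $f(v)$.

Let $\gamma_P$ be a shortest path from $z$ to $z'$. If $P$ has level $j$, the length of this path satisfies $\ell(\gamma_P)\le16L\rho_{j+1}=512L^2\rho_j$. Jensen's inequality along each path gives

$$
\sum_Pc_P|g_P|^p\le\sum_e\operatorname{load}(e)\,(\nabla_ef)^p,
\qquad
\operatorname{load}(e)=\sum_{P:\,e\in\gamma_P}c_P\Big(\frac{\ell(\gamma_P)}{\ell_e}\Big)^{p-1}. \tag{4}
$$

For each cluster of level $j$, take a bump that attains its price. By (3), an edge $e$ touches the supports of at most $2L$ of these bumps, and each bump changes by at most $\ell_e/\rho_j$ along $e$. Since $\sum_ew_e\ell_e^p=1$, the prices at level $j$ sum to at most $2L/\rho_j^p$. Hence

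$$
\sum_e\mu_e\frac{\operatorname{load}(e)}{w_e}=\sum_Pc_P\,\ell(\gamma_P)^p\le\Gamma,
\qquad\Gamma=2L^2(512L^2)^p. \tag{5}
$$

*Step 5: choosing the lengths.* We turn the average bound (5) into a bound for every edge by multiplicative weights. Let $M=\binom N2$. Start with weights $u_e=1$ and repeat the following $J=\lceil M\ln M\rceil+1$ times.

Build a tree, with fresh randomness, for

$$
\mu_e=\frac{u_e}{2\sum_{e'}u_{e'}}+\frac1{2M}.
$$

Then multiply each $u_e$ by $1+x_e$, where $x_e=\operatorname{load}(e)/(2M\Gamma w_e)$.

By (5), we have $x_e\in[0,1]$, and $\sum_eu_e$ grows by a factor of at most $1+1/M$ in each iteration. Since $1+x\ge2^x$ on $[0,1]$, the sum of $x_e$ over the iterations is at most $\log_2(Me^{J/M})\le3J/M$.

Output the tree of a uniformly random iteration. Then $\mathbb E\operatorname{load}(e)\le6\Gamma w_e$ for every edge. By (4),

$$
\mathbb E\sum_Pc_P|g_P|^p\le6\Gamma\le\kappa^p,
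$$

which proves (a). Properties (b) and (c) hold in each iteration given the earlier ones, so they hold for the output. ∎

### 6.3 The number of phases

The next lemma shows that the cells marked in a completed phase certify a lower bound on $d_\star$.

**Lemma 9.** With probability at least $1-1/T$, every phase $m$ that ends by doubling satisfies $m\le9d_\star$.

*Proof.* The function

$$
\omega(u,v)=\max\{\psi(u)-\psi(v):\mathcal E(\psi)\le1\}
$$

is a metric, and it equals $\operatorname{cap}(u,\{v\})^{-1/p}$ for $u\ne v$. The ball $B_v=\{u:\omega(u,v)<\frac12c_0^{-1/p}\}$ therefore satisfies the hypothesis of Theorem 6(c) at price $c_0$.

With probability at least $1-NL2^{-L}\ge1-1/T$, for every node $v$ and every power of two $m\le T$, the ball $B_v$ lies in a single $0$-cell of some tree. Assume this event. Suppose that phase $m$ ends because at least $2\chi^2m$ of the $i$-cells of some tree are marked. From each marked $i$-cell, pick a node of the menu that marked it. Color these nodes by Theorem 6(b).

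*Case $i\ge1$.* There are at least $\chi m/2^i$ batches. Each batch has a color that occurs at least $2^{i+1}$ times in it, and some $n=m/2^i$ batches share this color. In each of these batches, choose $k=2^i$ targets and one anchor of that color. The resulting configuration has $m$ targets and price at most $2^ic_0$. Its height is at least $(mc_0)^{-1/p}=\Delta$, so $d_\star\ge m$.

*Case $i=0$.* Choose a set $S$ of $m$ nodes of one color. The menu that marked the cell of $v\in S$ was not contained in a $0$-cell of any tree, so it is not contained in $B_v$. It therefore has a node $y$ with $\operatorname{cap}(v,\{y\})\le2^pc_0$, which we take as the anchor.

Take the pointwise minimum of $[0,1]$-valued minimizers for $\operatorname{cap}(v,\{y\})$ and $\operatorname{cap}(v,S\setminus\{v\})$. Its energy is at most $(2^p+1)c_0\le3^pc_0$. We get a configuration with $k=1$, $n=m$, and height at least $\Delta/3$. So $d_\star\ge m/9$. ∎

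### 6.4 The errors of an estimator

Fix a phase with $\varepsilon_\star\le1$, a tree, and an accuracy $\varepsilon$. A segment is *bad* if two values of $f$ on it differ by more than $\varepsilon/2$. Note that any two consecutive nodes of the order lie together in at most $L$ segments.

**Lemma 10.** With probability at least $1-\varepsilon_\star/\varepsilon$ over the tree, every bad segment has finite rank and

$$
\sum_{I\text{ bad}}2^{\operatorname{rank}(I)}\le4L^2m. \tag{6}
$$

*Proof.* Call a non-root cluster a *jump* if $|g_P|>\varepsilon/(8L)$, and put $Z=\Delta^p\sum_{\text{jumps}}c_P$. By Theorem 6(a),

$$
\mathbb EZ\le(8L\kappa\Delta/\varepsilon)^p\le\varepsilon_\star/\varepsilon.
$$

By Markov's inequality, it suffices to prove the claim when $Z\le1$. In that case, every jump has price at most $\Delta^{-p}=2^sc_0$.

Fix a jump $P$, and let $i\le s$ be the least nonnegative integer with $c_P\le2^ic_0$. A node $v$ belongs to $P$ exactly when $P_i(v)$ lies in the subtree rooted at $P$. So $P$ is a union of $i$-cells.

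We claim that $P$ is also a union of at most $L$ intervals of the order. Group the nodes $v\in P$ by the first index $l$ for which $P_l(v)$ lies in the subtree of $P$. For $l'<l$, the cluster $P_{l'}(v)$ is the lowest strict ancestor of $P$ with price at most $2^{l'}c_0$, which does not depend on $v$. Group $l$ thus consists of the nodes with a given prefix $P_0,\dots,P_{l-1}$ whose $P_l(v)$ has a preorder number in a given range. Such a set is an interval, and there are at most $s+1\le L$ groups.

It follows that $P$ *splits* at most $2L^2$ segments, meaning that it contains some but not all of their nodes. Such a segment $I$ meets two $i$-cells. Hence $1\le\operatorname{rank}(I)\le i$, and so $2^{\operatorname{rank}(I)}\le2c_P/c_0$.

Two nodes that belong to the same jumps have values of $f$ that differ by at most

$$
2L\cdot\frac{\varepsilon}{8L}+\frac2T\le\frac\varepsilon2.
$$

So every bad segment is split by a jump. The sum in (6) is then at most $4L^2\sum_{\text{jumps}}c_P/c_0=4L^2mZ$. ∎

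Call a visit to the estimator *troubled* if the current set $B$ contains an urgent node, or a node whose open segment is a bad root or a child of a bad segment. This is determined before the random draws of the visit.

**Lemma 11.** Condition on all the trees, and suppose that the conclusion of Lemma 10 holds. The expected number of troubled visits is then at most $224L^6mb\,\varepsilon/\varepsilon_\star$.

*Proof.* Fix an $i$-cell $Q$. At most $4L$ segments can ever be the open segment of a type-$i$ node of $Q$. For $i=0$, the only candidate is $Q$ itself. For $i\ge1$, the parent of such a segment meets $Q$ without being contained in it. It therefore crosses one of the two ends of $Q$, and there are at most $2L$ such parents.

We give each pull of the estimator a score:

- an urgent node scores $1$;
- a non-urgent node of type $i$ scores $16L^42^i$ if its open segment is a bad root or a child of a bad segment;
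- any other node scores zero.

At most $2L\chi^2m=8L^5m$ cells of the tree are marked during the phase, and each bucket takes at most $b$ rewards. By (6), the total score is therefore at most

$$
b\,\big(4L\cdot8L^5m+3\cdot16L^4\cdot4L^2m\big)=224L^6mb .
$$

At a troubled visit, the estimator explores with probability $\varepsilon_\star/\varepsilon$. It remains to show that such an exploration has expected score at least $1$.

This is clear if there is an urgent node. Otherwise, let $a$ be a node that causes the trouble, and let $i<\infty$ be its type. All type-$i$ nodes of $B$ lie in unmarked $i$-cells. By steps 1 and 2 of Algorithm 1, $B$ meets fewer than $\chi2^{i+1}$ such cells. The segment $O(a)$ is thus selected with probability at least

$$
\frac1{L\cdot4L\cdot\chi2^{i+1}}=\frac1{16L^42^i},
$$

which is the reciprocal of its score. ∎

**Lemma 12.** With probability at least $1-1/T$, every untroubled visit of the game satisfies

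$$
\max_B(\widehat f-f)-\min_B(\widehat f-f)\le2\varepsilon. \tag{7}
$$

*Proof.* At most $T$ buckets ever receive a reward. Enumerate them in order of first use. The bucket that receives $r_t$ is determined before $\eta_t$ is drawn. By the Azuma–Hoeffding inequality for sub-Gaussian martingale differences, a given bucket fills up with average noise exceeding $\varepsilon/2$ in absolute value with probability at most $2e^{-b\varepsilon^2/8}=2e^{-L}$. With probability at least $1-1/T$, this happens to no bucket.

Consider an untroubled visit, and suppose first that every $a\in B$ lies in a full segment. The smallest such segment is a singleton or the parent of $O(a)$, so it is not bad. Hence $|\widehat f(a)-f(a)|\le\varepsilon$.

Otherwise, some $a\in B$ has type $0$. It is not urgent, so its $0$-cell is unmarked. By step 1 of Algorithm 1, that cell contains all of $B$. The cell is not bad and $\widehat f=0$ on it, so (7) holds again. ∎

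Each estimate is a plain average of rewards that were assigned to its bucket before they were observed. This is why adaptive menus do no harm. In a least-squares estimate, the weight of a reward depends on later menus, and the adversary can choose these after seeing the reward.

### 6.5 Regret bound of TreeEliminator

*Proof of Theorem 7.* Suppose first that $d_\star<1$. Any two nodes $u,y$ of a menu form a configuration with $n=k=1$ and height $\omega(u,y)$. Hence $|f(u)-f(y)|\le\omega(u,y)\le\sqrt{d_\star/T}$, and every learner has regret at most $\sqrt{d_\star T}$.

Now let $d_\star\ge1$. The failure events of Lemmas 9 and 12 add at most $4$ to the expected regret. Outside them, only phases with $m\le18d_\star$ occur. A phase with $\varepsilon_\star>1$ has regret at most $2T\le2T\varepsilon_\star$, so consider a phase with $\varepsilon_\star\le1$.

When (7) holds, the elimination in step 4 keeps the best node of $B$, and every survivor is within $4\varepsilon$ of it. Suppose that a round reaches accuracy $\varepsilon$ with no troubled visit at a coarser accuracy. Then every node of $B$ is within $8\varepsilon$ of the best node of $A_t$. The regret of a round is therefore at most $8\varepsilon$, where $\varepsilon$ is the accuracy of its first visit that is troubled or explores.

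Fix one estimator. It explores at most $T\varepsilon_\star/\varepsilon$ times in expectation. By Lemmas 10 and 11, the expected number of its troubled visits is at most

$$
T\frac{\varepsilon_\star}{\varepsilon}+224L^6m\cdot\frac{8L}{\varepsilon^2}\cdot\frac{\varepsilon}{\varepsilon_\star}.
$$

Multiplying both counts by $8\varepsilon$, we see that the estimator accounts for regret $O(T\varepsilon_\star+L^7m/\varepsilon_\star)$.

A phase has at most $L^2$ estimators, and $\varepsilon_\star=\Theta(L^5\sqrt{m/T})$. So phase $m$ contributes $O(L^7\sqrt{mT})$. Summing over the powers of two $m\le18d_\star$ completes the proof. ∎

## 7 Conclusion

We showed that one quantity, the capacity dimension, determines the minimax regret of bandits with smooth rewards up to polylogarithmic factors. This holds for every graph, every $p$-energy, and every family of menus, and the rate is the same for i.i.d. and adaptive menus. The constants are uniform in $p$. Taking $w_{uv}=\operatorname{dist}(u,v)^{-p}$ with $p\ge2\log_2N$, the result also covers Lipschitz rewards on any finite metric space, up to a factor of two in the Lipschitz constant.

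Our bounds differ by a factor of order $L^9$ with large constants, and we make no claim about practical performance. The algorithm also needs to know $C$. Finally, the lower bound of Jin (2026) does not limit the total number of distinct arms. We do not know whether adaptivity can cost more than $\operatorname{polylog}(NT)$ for a quadratic penalty on $N$ arms that is not a Laplacian.
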